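# SHARP CONNECTEDNESS THRESHOLDS FOR WEAKLY EFFICIENT SETS OF QUASICONCAVE MAXIMIZATION PROBLEMS UNDER DELETION OF OBJECTIVES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For $n$ continuous, quasiconcave objectives on a compact, convex set of dimension $d$, let $C_s$ be the set of points which stay weakly efficient whichever $s$ objectives are deleted. Already $C_1$ can be disconnected. We prove that any two points of $C_{ds}$ lie in the same component of $C_s$. More generally, for $0\le j<d$, every reduced Čech cohomology class of $C_s$ of degree $j$ vanishes on $C_{(d-j)s}$. With sufficiently many objectives, these factors are best possible. A component of $C_s$ can be chosen upper semicontinuously in the objectives if and only if $n>2ds$. If paths are required in place of connected sets, no factor below $2^{d-1}$ works in general.

KEY WORDS. Multi-objective maximization, quasiconcave functions, weakly efficient set, supermajority core, connectedness.

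## 1. Introduction

We study the problem

$$\max_{x\in S}F(x)=(f_1(x),\dots,f_n(x)),\tag{1}$$

in which $S\subset R^d$ is compact and convex with nonempty interior, $d\ge1$, and the $f_i$ are continuous and quasiconcave. Its weakly efficient set is connected (Ref. 1). Under semistrict quasiconcavity, so is its efficient set. This was proved for two objectives in Ref. 2, for three by Daniilidis, Hadjisavvas and Schaible (Ref. 3), and for any number by Benoist (Ref. 4), who went on to treat contractibility (Ref. 5).

The argument of Ref. 3 rests on the subproblems obtained by dropping one objective. The results just quoted describe the solution set of each subproblem, but not the solutions which the subproblems share. For $0\le s<n$, let

$$C_s=\{x\in S:\ x\text{ is weakly efficient after any deletion of at most }s\text{ objectives}\},$$

and let $C_s=\varnothing$ for $s\ge n$. These solutions remain justified when up to $s$ criteria turn out to be wrong or irrelevant. If the $f_i$ are the utilities of voters, $C_s$ is the *core* of the rule which requires $n-s$ votes to overturn a decision.

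Existence is well understood. The set $C_s$ is nonempty for all $F$ exactly when $n>(d+1)s$ (Ref. 6). General voting rules are treated in Refs. 7-8, and generic existence in Ref. 9. Less is known about the shape of the core. It is convex when the objectives are negative distances to points, and the analogous regions for distances to hyperplanes are studied in Ref. 10. We know of no connectedness theorem for general quasiconcave objectives with $d\ge2$ and $s\ge1$. Indeed, for four strongly concave quadratics in the plane, $C_1$ may consist of two points.

In this paper we determine how much connectedness survives.

(i) Any two points of $C_{ds}$ lie in the same component of $C_s$. For holes of dimension $j<d$, the corresponding factor is $d-j$ (Theorem 3.1). With sufficiently many objectives, none of these factors can be lowered (Theorem 4.3).

(ii) One can single out a component of $C_s$ which depends upper semicontinuously on $F$ if and only if $n>2ds$ (Theorems 3.2 and 4.4).

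(iii) For semialgebraic data, the points in (i) are joined by a path. For smooth, strongly concave data and sufficiently many objectives, paths require a factor of at least $2^{d-1}$ (Theorem 5.1).

The positive results are proved for arbitrary families of subproblems, that is, for arbitrary monotone voting rules. Theorems 4.1 and 4.2 give converses in that generality.

Two of our tools are classical. Improving alternatives are combined, a bounded number at a time, in the existence proofs of Refs. 6-8. Attaching an index to a set of solutions is standard in fixed point theory (Ref. 11).

## 2. Notation and Relevant Results

Let $N=\{1,\dots,n\}$, and let $\Sigma=R^d\cup\{\infty\}$ be the $d$-sphere. We set $f_i=-\infty$ on $\Sigma\setminus S$. A point $y\in S$ *beats* $z\in\Sigma$ *on* $I\subseteq N$ if $f_i(y)>f_i(z)$ for all $i\in I$. For fixed $y$ and $I$, the set of such $z$ is open.

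The points which are not beaten on $I$ form a compact subset $W(I)$ of $S$, the *weakly efficient set* of the subproblem $(f_i)_{i\in I}$. It increases with $I$, and $W(\varnothing)=\varnothing$. We call $f$ *strictly quasiconcave* if $f(z)>\min\{f(x),f(y)\}$ whenever $z$ lies strictly between two distinct points $x,y$ of $S$. For such objectives, weak efficiency and efficiency coincide.

By a *family* we mean a nonempty collection $\mathcal A$ of nonempty subsets of $N$. Its *core* is

$$C(\mathcal A)=\bigcap_{I\in\mathcal A}W(I).$$

We write $\mathcal A^k$ for the collection of all intersections of at most $k$ members of $\mathcal A$, and define $C(\mathcal A^k)$ by the same formula. For $\mathcal A=\{I:|N\setminus I|\le s\}$, we have $C(\mathcal A)=C_s$ and $C(\mathcal A^k)=C_{ks}$. A subset of $N$ *blocks* $\mathcal A$ if it meets every member of $\mathcal A$.

**Lemma 2.1** *Let $x,y\in S$ and $z\in[x,y]$. If $y$ beats $z$ on $I$, then $y$ beats $x$ on $I$.*

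Proof. For $i\in I$, we have $f_i(y)>f_i(z)\ge\min\{f_i(x),f_i(y)\}$. ■

**Lemma 2.2** *If the $f_i$ are strictly quasiconcave and $C(\mathcal A)$ contains two distinct points, then there are two disjoint sets which block $\mathcal A$.*

Proof. Let $z$ be the midpoint of two such points $x,y$. The sets $\{i:f_i(z)\le f_i(x)\}$ and $\{i:f_i(z)\le f_i(y)\}$ both block $\mathcal A$. They are disjoint by strict quasiconcavity. ■

We write $H^j$ for reduced Čech cohomology and $H_p$ for reduced singular homology, with integer coefficients. We shall use Alexander duality in the following form (Ref. 12, Chapter 6).

**Theorem 2.1** *For nonempty compact $X\subset R^d$ and $0\le j<d$, there are isomorphisms $H^j(X)\cong H_{d-1-j}(\Sigma\setminus X)$. Under them, restriction to a nonempty compact $X'\subseteq X$ corresponds to the map induced by the inclusion $\Sigma\setminus X\subseteq\Sigma\setminus X'$.*

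We also use the additivity, homotopy invariance and Cartesian product property of the Brouwer degree (see Ref. 13). Recall that the component of a point in a compact metric space is the intersection of the clopen (closed and open) sets containing it. Distances between objectives are measured in the uniform norm on $S$.

## 3. The Main Results

Fix a family $\mathcal A$. Our plan is to work in the complement of the core. We first choose improvements continuously along a polyhedron, at a cost governed by its dimension. We then push the polyhedron to infinity, away from these improvements, and duality gives the first theorem. The degree of the same maps gives the second.

**Lemma 3.1** *Let $P$ be a triangulated compact polyhedron, and let $\varphi:P\to\Sigma\setminus C(\mathcal A)$ be continuous. There is a continuous map $\Psi:P\to S$ such that, whenever $\xi$ lies in a simplex of dimension $p$, the point $\Psi(\xi)$ beats $\varphi(\xi)$ on some member of $\mathcal A^{p+1}$.*

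Proof. The open sets $U(y,I)=\{z:y\text{ beats }z\text{ on }I\}$, with $y\in S$ and $I\in\mathcal A$, cover $\Sigma\setminus C(\mathcal A)$. Subdivide $P$ until $\varphi$ maps the closed star of each vertex $v$ into one such set $U(y_v,I_v)$. Put $\Psi(v)=y_v$, and extend affinely over each simplex.

A point $\xi$ as in the statement lies in a simplex of the subdivision with at most $p+1$ vertices. If $i\in I_v$ for all these vertices $v$, then

$$f_i(\Psi(\xi))\ge\min_v f_i(y_v)>f_i(\varphi(\xi)).\qquad■$$

**Lemma 3.2** *Suppose that $\varnothing\notin\mathcal A^{p+1}$, and let $P$ be a compact polyhedron of dimension at most $p$. Then every continuous $\varphi:P\to\Sigma\setminus C(\mathcal A)$ is homotopic, within $\Sigma\setminus C(\mathcal A^{p+1})$, to the constant map $\infty$.*

Proof. Take $\Psi$ from Lemma 3.1. Since $\varnothing\notin\mathcal A^{p+1}$, we have $\Psi(\xi)\ne\varphi(\xi)$ for all $\xi$. For $0\le\theta\le1$, define

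$$h(\xi,\theta)=\Psi(\xi)+\theta^{-1}\big(\varphi(\xi)-\Psi(\xi)\big),$$

with the value $\infty$ if $\theta=0$ or $\varphi(\xi)=\infty$. This map is continuous, because $\Psi$ is bounded and nowhere equal to $\varphi$. It joins $\infty$ to $\varphi$.

If $x=h(\xi,\theta)$ lies in $S$, then $\varphi(\xi)\in[x,\Psi(\xi)]$. By Lemma 2.1, $\Psi(\xi)$ beats $x$ on a member of $\mathcal A^{p+1}$. Hence $h$ avoids $C(\mathcal A^{p+1})$. ■

**Theorem 3.1** *Any two points of $C(\mathcal A^d)$ lie in the same component of $C(\mathcal A)$. More generally, the restriction map*

$$H^j(C(\mathcal A))\to H^j(C(\mathcal A^{d-j}))$$

*is zero for $0\le j<d$. In particular, this applies to $C_{(d-j)s}\subseteq C_s$.*

Proof. Put $p=d-1-j$. We may assume that $C(\mathcal A^{p+1})$ is nonempty, so that $\varnothing\notin\mathcal A^{p+1}$. Every class in $H_p(\Sigma\setminus C(\mathcal A))$ is the image of a class on a compact polyhedron of dimension $p$. By Lemma 3.2, it becomes zero in $\Sigma\setminus C(\mathcal A^{p+1})$. Theorem 2.1 now shows that the restriction map is zero.

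For $j=0$, this says that every locally constant integer function on $C(\mathcal A)$ is constant on $C(\mathcal A^d)$. Since $C(\mathcal A)$ is compact, the first assertion follows. ■

The case $s=j=0$ is the connectedness theorem of Ref. 1. Lemma 3.2 also contains the existence theorem of Refs. 6-8. If $\varnothing\notin\mathcal A^{d+1}$ and the core were empty, the identity map of $\Sigma$ would be homotopic to a constant.

For the rest of this section, we assume that

$$\varnothing\notin\mathcal A^{2d},\tag{2}$$

and write $X=C(\mathcal A)$. For $C_s$, condition (2) reads $n>2ds$. It does not require $C(\mathcal A^d)$ to be nonempty.

Call a compact polyhedron $Q\subset R^d$ *admissible* if $\partial Q\cap X=\varnothing$. Call a continuous $\Psi:\partial Q\to S$ *improving* if, for each $z$, the point $\Psi(z)$ beats $z$ on some member of $\mathcal A^d$. For admissible $Q$, such a map exists by Lemma 3.1. We extend it continuously to $Q$ and define

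$$\operatorname{ind}Q=\deg(\mathrm{id}-\Psi,\ \operatorname{int}Q,\ 0).$$

If $\Psi'$ is another improving map and $z\in\partial Q$, then by (2) some objective is larger at both $\Psi(z)$ and $\Psi'(z)$ than at $z$. Hence $z\notin[\Psi(z),\Psi'(z)]$, and the index does not depend on $\Psi$.

**Lemma 3.3** *Let $Q$ be admissible.*

*(a) If $Q_1,\dots,Q_l\subseteq Q$ are disjoint and admissible, and cover $Q\cap X$, then $\operatorname{ind}Q=\sum_a\operatorname{ind}Q_a$.*

*(b) If $S\subset\operatorname{int}Q$, or if $Q$ contains a point $x\in C(\mathcal A^d)$, then $\operatorname{ind}Q=1$.*

Proof. (a) The polyhedron $Q\setminus\bigcup_a\operatorname{int}Q_a$ misses $X$. Triangulate it with $\partial Q$ and all $\partial Q_a$ as subcomplexes, and apply Lemma 3.1 to its inclusion map. The resulting $\Psi$ is improving on these boundaries. It has no fixed point, by (2) and $d+1\le2d$. Additivity of the degree gives the formula.

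(b) In the first case, any constant map into $S$ is improving. In the second, Lemma 2.1 gives $z\notin[x,\Psi(z)]$ for $z\in\partial Q$. So $\mathrm{id}-\Psi$ has the same degree as $\mathrm{id}-x$. ■

The next lemma is the decisive use of (2).

**Lemma 3.4** *If $Q_1,Q_2$ are disjoint and admissible, then $\operatorname{ind}Q_1\cdot\operatorname{ind}Q_2=0$.*

Proof. Choose improving maps $\Psi_1,\Psi_2$, extended to $Q_1,Q_2$. Let $Z_1$ be the set of $(z_1,z_2)\in\partial Q_1\times Q_2$ for which $\Psi_1(z_1)-z_1$ is a positive multiple of $z_1-z_2$. Define $Z_2\subseteq Q_1\times\partial Q_2$ by interchanging the indices. The vectors involved never vanish, so both sets are closed.

At a point of $Z_1\cap Z_2$, both $z_1$ and $z_2$ would lie in $[\Psi_1(z_1),\Psi_2(z_2)]$. By (2), some $i$ would satisfy $f_i(\Psi_a(z_a))>f_i(z_a)$ for $a=1,2$. For the $a$ with the smaller value of $f_i(\Psi_a(z_a))$, this contradicts quasiconcavity. Thus $Z_1\cap Z_2=\varnothing$.

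Choose a continuous $\chi:Q_1\times Q_2\to[0,1]$ which is $0$ on $Z_1$ and $1$ on $Z_2$. For $\mu\ge0$, put

$$\Phi_\mu(z_1,z_2)=\big(z_1-\Psi_1(z_1)+\mu\chi\cdot(z_1-z_2),\ \ z_2-\Psi_2(z_2)+\mu(1-\chi)\cdot(z_2-z_1)\big).$$

If the first component vanished on $\partial Q_1\times Q_2$, we would have a point of $Z_1$ with $\chi>0$. In the same way, the second component does not vanish on $Q_1\times\partial Q_2$. Hence the degree of $\Phi_\mu$ on $\operatorname{int}Q_1\times\operatorname{int}Q_2$ is independent of $\mu$.

For $\mu=0$, this degree is $\operatorname{ind}Q_1\cdot\operatorname{ind}Q_2$. For large $\mu$, the map has no zero, since $\max\{\chi,1-\chi\}\ge1/2$ and $|z_1-z_2|$ is bounded away from zero. ■

**Theorem 3.2** *Under (2), one can assign to every continuous, quasiconcave $F$ a component $M(F)$ of its core $C(\mathcal A)$, such that $M(F)\supseteq C(\mathcal A^d)$ and $F\mapsto M(F)$ is upper semicontinuous.*

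Proof. A clopen subset $Y$ of $X$ has arbitrarily small admissible neighborhoods $Q$ with $Q\cap X=Y$. Put $\operatorname{ind}Y=\operatorname{ind}Q$. Any two such neighborhoods contain a third. So, by Lemma 3.3, this index is well defined and finitely additive, and $\operatorname{ind}X=1$. Lemma 3.4, applied to $Y$ and $X\setminus Y$, shows that it takes only the values $0$ and $1$.

The clopen sets of index $1$ are therefore nonempty and closed under finite intersections. Their intersection $M(F)$ is nonempty by compactness. Every clopen set either contains $M(F)$ or misses it, so $M(F)$ is a component. By Lemma 3.3(b), clopen sets of index $0$ miss $C(\mathcal A^d)$. Hence $C(\mathcal A^d)\subseteq M(F)$.

Let $U$ be an open set containing $M(F)$. By compactness, $U$ contains a clopen set of index $1$, and hence an admissible $Q$ of index $1$. Let $\Psi$ be an improving map for $Q$. Admissibility of $Q$ and the improving property of $\Psi$ are expressed by strict inequalities. These hold with a uniform positive margin on the compact set $\partial Q\cap S$, and they are automatic outside $S$. Both properties thus persist for $F'$ near $F$. Then $Q$ has index $1$ for $F'$, and $M(F')\subseteq Q\subseteq U$. ■

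## 4. Sharpness of the Bounds

After a translation and a dilation, we may assume that $S$ contains the ball of radius $2$ about the origin. Let $1\le m\le d$, and write $x=(w,z)\in R^m\times R^{d-m}$. We use objectives of the form

$$f_i(w,z)=-|w-c_i|^2-|z|^2+2\varepsilon\langle z,b_i(w)\rangle,\tag{3}$$

where $|c_i|\le1$ and $b_i:R^m\to R^{d-m}$ is smooth, that is, $C^\infty$. A *multiplier* at $x$ is a vector $\lambda\ge0$ with $\sum\lambda_i=1$ and $\sum\lambda_i\nabla f_i(x)=0$.

**Lemma 4.1** *Let $\varepsilon>0$ be sufficiently small, depending on $S$ and a $C^2$ bound for the $b_i$ on $S$. Then the functions (3) are strongly concave on $S$, and a point $x\in S$ lies in $W(I)$ if and only if it has a multiplier supported in $I$. Every multiplier satisfies*

$$z=\varepsilon\sum\lambda_ib_i(w),\qquad\text{and}\qquad w=\sum\lambda_ic_i\ \text{ if }z=0.\tag{4}$$

Proof. As $\varepsilon\to0$, the Hessians tend uniformly to $-2\,\mathrm{Id}$. For concave objectives, the separation theorem shows that $W(I)$ consists of the maximizers over $S$ of the convex combinations $\sum_{i\in I}\lambda_if_i$. Such a combination equals $-|x-\bar x|^2+\text{const}+O(\varepsilon)$, where $\bar x=(\sum\lambda_ic_i,0)$. Its maximizer is within $O(\sqrt\varepsilon)$ of $\bar x$, hence interior to $S$, and is characterized by a vanishing gradient. Differentiation gives (4). ■

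From now on, $\varepsilon$ is always chosen in this way. Put $k=d-m+1$. Fix vectors $q_1,\dots,q_k$ which span $R^{k-1}$ and have sum zero. Every linear relation among them has equal coefficients.

**Lemma 4.2** *Let $A_1,\dots,A_k\subseteq N$ be disjoint, possibly empty, with union $A$. Suppose that, for a given $w$ and some number $\beta\ne0$, we have $b_i(w)=\beta q_a$ for $i\in A_a$ and $b_i(w)=0$ for $i\notin A$. If $(w,z)\in W(N\setminus A_a)$ for all $a$, then $z=0$ and $w\in\operatorname{conv}\{c_i:i\notin A\}$.*

Proof. For each $a$, take a multiplier vanishing on $A_a$, and let $\mu^a\in R^k$ list its total weights on $A_1,\dots,A_k$. By (4), $z=\varepsilon\beta\sum_l\mu^a_lq_l$. So any two of the $\mu^a$ differ by a constant vector. Each has smallest coordinate $0$, hence they are all equal. Since $\mu^a_a=0$ for every $a$, they all vanish. Now (4) gives the claim. ■

Let $T=\operatorname{conv}\{0,e_1,\dots,e_m\}$ and $T_0=\operatorname{conv}\{e_1,\dots,e_m\}$, where the $e_l$ are the unit coordinate vectors of $R^m$.

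**Lemma 4.3** *Let $\mathcal A\subseteq\mathcal B$ be families, and let $N$ be the disjoint union of $A_1,\dots,A_k,B_1,\dots,B_m$. Suppose that $A=\bigcup_aA_a$ and each $B_l$ block $\mathcal B$, and that no $A_a$ blocks $\mathcal A$. Then, for every compact $K\subseteq T$, there are smooth, strongly concave objectives with*

$$C(\mathcal A)=C(\mathcal B)=(T_0\cup K)\times\{0\}.$$

*For $m=1$ and $K=\{0\}$, this set has two points and the objectives can be taken quadratic.*

Proof. Choose a smooth function $\beta$ whose zero set in $T$ is $K$. In the last case, take $\beta(w)=w$. Put $c_i=0$, $b_i=\beta q_a$ on $A_a$, and $c_i=e_l$, $b_i=0$ on $B_l$.

Let $(w,z)\in C(\mathcal A)$. Each $N\setminus A_a$ contains a member of $\mathcal A$, so $(w,z)\in W(N\setminus A_a)$. If $\beta(w)\ne0$, Lemma 4.2 gives $z=0$ and $w\in T_0$. If $\beta(w)=0$, then (4) gives $z=0$ and $w\in T$, so that $w\in K$.

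Conversely, let $w\in T_0\cup K$ and $I\in\mathcal B$. Choose one index from $I\cap A$ and one from each $I\cap B_l$, and weight them by the barycentric coordinates of $w$ in $T$. Either $\beta(w)=0$ or the first weight is zero, so this is a multiplier at $(w,0)$. Hence $(w,0)\in C(\mathcal B)\subseteq C(\mathcal A)$. ■

We can now prove a converse to the connectedness statement of Theorem 3.1. Its hypothesis on $\mathcal B$ is the classical condition under which $C(\mathcal B)$ is always nonempty.

**Theorem 4.1** *Let $\mathcal A\subseteq\mathcal B$ be families with $\varnothing\notin\mathcal B^{d+1}$. The following are equivalent.*

*(a) Every member of $\mathcal A^d$ contains a member of $\mathcal B$.*

*(b) For all continuous, quasiconcave objectives, $C(\mathcal B)$ lies in one component of $C(\mathcal A)$.*

*(c) The same holds for all strongly concave quadratic objectives.*

Proof. If (a) holds, then $C(\mathcal B)\subseteq C(\mathcal A^d)$, and Theorem 3.1 gives (b). Clearly (b) implies (c).

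Suppose that $B_1=I_1\cap\dots\cap I_d$, with $I_a\in\mathcal A$, contains no member of $\mathcal B$. Then $A=N\setminus B_1$ blocks $\mathcal B$. So does $B_1$, because $\varnothing\notin\mathcal B^{d+1}$. Split $A$ into disjoint sets $A_a\subseteq N\setminus I_a$. Lemma 4.3 with $m=1$ shows that (c) fails. ■

Passing to a smaller core is almost always necessary. Apart from cores with at most one point, only the efficient set of a single subproblem is guaranteed to be connected.

**Theorem 4.2** *Let $d\ge2$. The core $C(\mathcal A)$ is connected or empty for all continuous, strictly quasiconcave objectives if and only if $\mathcal A$ has a member contained in all the others, or no two disjoint sets block $\mathcal A$.*

Proof. Sufficiency follows from Theorem 3.1 for a family with one member, and from Lemma 2.2.

Suppose that both conditions fail, and let $V=\bigcap_{I\in\mathcal A}I$. There are two disjoint blocking sets, the first of which misses $V$. This is clear if $V=\varnothing$; otherwise take $N\setminus V$ and $V$. Shrink the first to a minimal blocking set $A$. A blocking singleton lies in $V$, so $|A|\ge2$. Split $A$ into two nonempty parts $A_1,A_2$. By minimality, neither blocks $\mathcal A$. Lemma 4.3, with $\mathcal B=\mathcal A$, $m=1$, $B_1=N\setminus A$ and the other $A_a$ empty, gives a core of two points. ■

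We next return to the sets $C_s$.

**Theorem 4.3** *Let $0\le s\le t<n$.*

*(a) If $j\ge0$, $t<(d-j)s$ and $n\ge(j+2)(t+1)$, there are smooth, strongly concave objectives for which $C_s=C_t$ is homeomorphic to the $j$-sphere.*

*(b) Any two points of $C_t$ lie in the same component of $C_s$, for all continuous, strictly quasiconcave objectives, if and only if $t\ge\min\{ds,\lfloor n/2\rfloor\}$.*

Proof. (a) Take $m=j+1$, so that $k=d-j$. Split a set $A$ of $t+1$ indices into $k$ parts of size at most $s$. Split the remaining indices into $m$ parts of size at least $t+1$. Apply Lemma 4.3 with $K=\partial T$.

(b) If $t\ge ds$, use Theorem 3.1. If $t\ge\lfloor n/2\rfloor$, there are no two disjoint sets of $t+1$ indices, and Lemma 2.2 applies. In the remaining case, use (a) with $j=0$. ■

**Theorem 4.4** *If $n\le2ds$, no choice of a nonempty component $M(F)$ of $C_s$ is upper semicontinuous, even among strongly concave quadratic objectives.*

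Proof. Suppose that such a choice exists. Take $m=1$, and split $N$ into sets $A_1,\dots,A_d,B_1,\dots,B_d$ of size at most $s$. For affine functions $\alpha,\beta$ of $w$ with coefficients in $[-1,1]$, put $c_i=0$, $b_i=\alpha q_a$ on $A_a$, and $c_i=1$, $b_i=\beta q_a$ on $B_a$. One value of $\varepsilon$ serves for all pairs $(\alpha,\beta)$.

Consider the convex set of pairs with $\alpha(2/3)>0=\beta(2/3)$. For these, $C_s$ misses the hyperplane $w=2/3$, by Lemma 4.2. So $M(F)$ lies on one side of it. By upper semicontinuity, that side is locally constant, hence constant. For $\alpha\equiv1$, $\beta\equiv0$, Lemma 4.2 gives $C_s\subseteq\{(1,0)\}$. Thus $M(F)\subset\{w>2/3\}$ for all these pairs.

Symmetrically, $M(F)\subset\{w<1/3\}$ whenever $\beta(1/3)>0=\alpha(1/3)$. The pair $\alpha=w-1/3$, $\beta=2/3-w$ satisfies both conditions, a contradiction. ■

**Example 4.1** For $s\ge1$, semistrict quasiconcavity does not allow us to replace weak efficiency by efficiency in Theorem 3.1. Let $D$ be the unit disc, $\Gamma$ its closed boundary arc in the first quadrant, and $b$ the midpoint of $\Gamma$. Let $S\subset R^3$ be the convex hull of $D\times\{0\}$ and $(b,1)$. Take $t+1$ copies of each of the linear objectives $x_1,x_2$, and one copy of $x_3$.

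For $1\le s\le t$, a point stays efficient after every deletion of at most $s$ objectives exactly when it is efficient both for $(x_1,x_2)$ and for $(x_1,x_2,x_3)$. These points form the set $((\Gamma\setminus\{b\})\times\{0\})\cup\{(b,1)\}$, which has three components however large $t$ is.

## 5. Paths and Continuous Selections

If $S$ and the $f_i$ are semialgebraic, then so is $C_s$, and its components are pathwise connected (Ref. 14). In that case, Theorem 3.1 joins any two points of $C_{ds}$ by a path in $C_s$. For smooth data, the necessary factor is at least exponential in $d$.

**Theorem 5.1** *Let $1\le s\le t<2^{d-1}s$ and $n\ge2t+2$. There are smooth, strongly concave objectives and two points of $C_t$ which are not joined by any path in $C_s$.*

Proof. The assumptions imply $d\ge2$. For each word $\tau$ in the signs $+,-$ of length $|\tau|\le d-2$, we construct nonempty sets $D_\tau\subset O_\tau\subseteq(0,1)$ with two properties:

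(A) The $O_\tau$ are open, and they are disjoint for distinct words of the same length.

(B) If $|\tau|<d-2$, each point of $D_\tau$ is the limit of an increasing sequence in $D_{\tau+}$, and of one in $D_{\tau-}$.

Each $r\in D_\tau$ will have an open interval $J_r$ around it, the intervals of one stage being pairwise disjoint, and $O_\tau=\bigcup_{r\in D_\tau}J_r$. For the empty word, take the point $1/2$ and the interval $(0,1)$. Given $r\in D_\tau$, choose a sequence in $J_r$ which increases strictly to $r$. Put its terms alternately into $D_{\tau+}$ and $D_{\tau-}$, and surround them by disjoint intervals in $J_r$. This gives (A) and (B). Let $\beta_\tau$ be a smooth function on $R$ which is positive on $O_\tau$ and zero elsewhere.

Split a set $A$ of $t+1$ indices into parts $A_\sigma$ of size at most $s$, one for each word $\sigma=\sigma_1\cdots\sigma_{d-1}$. We use (3) with $m=1$. For $i\notin A$, put $c_i=1$ and $b_i=0$. For $i\in A_\sigma$, put $c_i=0$ and

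$$(b_i)_l=\sigma_l\,\beta_{\sigma_1\cdots\sigma_{l-1}},\qquad l=1,\dots,d-1.$$

The point $x^0=(0,0)$ maximizes every $f_i$ with $i\in A$, and $x^1=(1,0)$ maximizes all the others. Both groups have more than $t$ members, so $x^0,x^1\in C_t$.

Let $A_\tau$ be the union of the $A_\sigma$ over the words $\sigma$ beginning with $\tau$, and put $W_\tau=W(N\setminus A_\tau)$. We claim that

$$w\in O_\tau\ \text{ and }\ (w,z)\in W_{\tau+}\cap W_{\tau-}\quad\text{imply}\quad(w,z)\in W_\tau.\tag{5}$$

Let $l=|\tau|+1$. By (A), the $l$-th coordinate of $b_i(w)$ is positive on $A_{\tau+}$, negative on $A_{\tau-}$, and zero elsewhere. By (4), a multiplier vanishing on $A_{\tau+}$ gives $z_l\le0$, and one vanishing on $A_{\tau-}$ gives $z_l\ge0$. Hence $z_l=0$, and the first multiplier also vanishes on $A_{\tau-}$. This proves (5).

Suppose that a path in $C_s$ leads from $x^0$ to $x^1$. For $0<r<1$, let $x(r)$ be its first point with $w=r$. The first hitting time increases with $r$. If $r_\nu\uparrow r$, the path has $w=r$ at the limit of the hitting times. So $x(r)$ is continuous from the left.

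For the empty word, $W_\tau=\{x^1\}$, which does not contain $x(1/2)$. Assume that $r\in D_\tau$ and $x(r)\notin W_\tau$. By (5), we have $x(r)\notin W_{\tau'}$ for $\tau'=\tau+$ or $\tau'=\tau-$. If $|\tau'|\le d-2$, then (B), left continuity and the closedness of $W_{\tau'}$ give $r'\in D_{\tau'}$ with $x(r')\notin W_{\tau'}$, and we repeat the step.

We end with a point of the path outside $W(N\setminus A_\sigma)$, for a word $\sigma$ of length $d-1$. Since $|A_\sigma|\le s$, this point is not in $C_s$, a contradiction. ■

The same halving argument limits continuous decision rules.

**Theorem 5.2** *Let $n\le2^ds$ and $f_i(x)=-|x-y_i|^2$. No continuous function of $(y_1,\dots,y_n)\in S^n$ takes its value in $C_s$ for all $y_1,\dots,y_n$.*

Proof. Here $W(I)=\operatorname{conv}\{y_i:i\in I\}$. Fix a continuous function $S^n\to S$. For $l=0,\dots,d$, we find points $y_i\in\operatorname{int}S$ in an affine subspace $L$ of dimension $l$, and a set $A$ with $|A|\le2^{d-l}s$, such that the value of the function lies outside $W(N\setminus A)$. The case $l=d$ proves the theorem.

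For $l=0$, take all $y_i$ equal and $A=N$. If $l<d$, split $A$ into parts $A_+,A_-$ of size at most $2^{d-l-1}s$. Move the points $y_i$, $i\in A_\pm$, by $\pm u$, where $u\ne0$ is orthogonal to $L$. The closed set $W(N\setminus A)$ does not change, so for small $u$ the new value is still outside it. The coordinate along $u$ shows that

$$W(N\setminus A_+)\cap W(N\setminus A_-)=W(N\setminus A).$$

Thus one of $A_+,A_-$ serves for $l+1$. ■

## 6. Conclusion

For continuous, quasiconcave objectives in dimension $d$, connectedness survives the deletion of objectives up to the factor $d$, and this factor is exact when there are enough objectives. Three requirements on $C_s$ have also been separated. Nonemptiness is guaranteed exactly when $n>(d+1)s$, as was known. An upper semicontinuous component exists exactly when $n>2ds$. A continuous selection needs at least $n>2^ds$.

For paths and selections, we have proved lower bounds only. We do not know whether, for strictly quasiconcave objectives, the factors $2^{d-1}$ and $2^d$ suffice, or whether any factors depending on $d$ alone do.

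## References

1. **WARBURTON, A.R.,** *Quasiconcave Vector Maximization: Connectedness of the Sets of Pareto-Optimal and Weak Pareto-Optimal Alternatives*, Journal of Optimization Theory and Applications, Vol. 40, pp. 537-557, 1983.

2. **SCHAIBLE, S.,** *Bicriteria Quasiconcave Programs*, Cahiers du Centre d'Etudes de Recherche Opérationnelle, Vol. 25, pp. 93-101, 1983.

3. **DANIILIDIS, A., HADJISAVVAS, N., and SCHAIBLE, S.,** *Connectedness of the Efficient Set for Three-Objective Quasiconcave Maximization Problems*, Journal of Optimization Theory and Applications, Vol. 93, pp. 517-524, 1997.

4. **BENOIST, J.,** *Connectedness of the Efficient Set for Strictly Quasiconcave Sets*, Journal of Optimization Theory and Applications, Vol. 96, pp. 627-654, 1998.

5. **BENOIST, J.,** *Contractibility of Efficient Frontier of Simply Shaded Sets*, Journal of Global Optimization, Vol. 25, pp. 321-335, 2003.

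6. **GREENBERG, J.,** *Consistent Majority Rules over Compact Sets of Alternatives*, Econometrica, Vol. 47, pp. 627-636, 1979.

7. **SCHOFIELD, N.,** *Social Equilibrium and Cycles on Compact Sets*, Journal of Economic Theory, Vol. 33, pp. 59-71, 1984.

8. **STRNAD, J.,** *The Structure of Continuous-Valued Neutral Monotonic Social Functions*, Social Choice and Welfare, Vol. 2, pp. 181-195, 1985.

9. **SAARI, D.G.,** *The Generic Existence of a Core for q-Rules*, Economic Theory, Vol. 9, pp. 219-260, 1997.

10. **SCHNIDER, P., and SOBERÓN, P.,** *Combinatorial Depth Measures for Hyperplane Arrangements*, arXiv:2302.07768, 2023.

11. **O'NEILL, B.,** *Essential Sets and Fixed Points*, American Journal of Mathematics, Vol. 75, pp. 497-509, 1953.

12. **SPANIER, E.H.,** *Algebraic Topology*, McGraw-Hill, New York, New York, 1966.

13. **DEIMLING, K.,** *Nonlinear Functional Analysis*, Springer, Berlin, Germany, 1985.

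14. **BOCHNAK, J., COSTE, M., and ROY, M.F.,** *Real Algebraic Geometry*, Springer, Berlin, Germany, 1998.
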